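\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{lm}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\V}{Var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\corr}{corr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}_n}
\newcommand{\hX}{\widehat{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\tp}{\tilde{\psi}}

\title{Gaussian linear approximation of the Shapley effects for arbitrarily many weakly dependent estimated inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Shapley effects of a model whose $p$ inputs are estimated from $n$ i.i.d. observations, each input from its own coordinate of the data. We show that, for weakly dependent coordinates, their Gaussian linear approximation needs no relation between $p$ and $n$.

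First, we assume a Gaussian copula with spectrum in a fixed compact subset of $(0,\infty)$. The estimators are symmetric, with a relatively compact set of influence functions. They must satisfy, uniformly, two univariate conditions: asymptotic linearity in mean square and a conditional central limit theorem. Under standard assumptions, these hold for means of continuous or lattice variables, for quantiles and for smooth M-estimators. Then the conditional laws of linear forms of the inputs are asymptotically Gaussian, and the sum of the errors on the $p$ Shapley effects of an asymptotically linear model goes to $0$, uniformly in $p$.

Second, we treat empirical means of variables that are binary or have suitably bounded conditional densities, under a spectral gap condition that also covers non-Gaussian dependence. We obtain a non-asymptotic bound that does not involve $p$. For linear models it has the optimal order $1/n$.
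\end{abstract}

\section{Introduction}

Global sensitivity analysis shares the variance of an output $Y=f(X_1,\ldots,X_p)$ among the inputs. For dependent inputs, a standard answer is given by the Shapley effects \cite{Owe14,SNS16}. They involve the conditional expectations of $Y$ given all the subsets of inputs, which are hard to estimate. When $X$ is Gaussian and $f$ is linear, they reduce to linear algebra \cite{OP17}.

Broto, Bachoc, Depecker and Martinez \cite{BBDM} proposed to use the Gaussian linear values as an approximation when the inputs are themselves statistical estimates. They proved consistency when $X$ is the mean of $n$ i.i.d. vectors with a bounded density and enough moments, and $p$ is fixed. They asked for an extension to other estimators, such as M-estimators, and for quantitative criteria.

Their proof compares the joint density of $X$ with a Gaussian density. This cannot work for large $p$, which is where nonparametric estimation of the Shapley effects is the least feasible. Indeed, for i.i.d. non-Gaussian inputs and fixed $n$, the law of $X$ becomes singular to its Gaussian approximation as $p\to\infty$. Even the approximation of the probabilities of rectangles requires a bound on $p$ \cite{CCK17}, which is polynomial in $n$ if only finitely many moments are assumed \cite{KP}.

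\bigskip
The aim of this paper is to show that the Shapley effects escape these restrictions. Throughout, input $j$ is computed from coordinate $j$ of the observations. We address two settings.

In the first one, the observations have a Gaussian copula with eigenvalues bounded away from $0$ and $\infty$. The Gaussian copula, or Nataf model, is a usual description of dependence in uncertainty quantification \cite{LD09}. Our main result, Proposition \ref{prop_main}, states that a conditional central limit theorem for each estimator taken alone implies a conditional central limit theorem given any number of them. We deduce that the Gaussian linear approximation is consistent in $\ell^1$ norm, uniformly in $p$ (Corollary \ref{cor_main}). The univariate condition is necessary for the statement on conditional laws. We verify it for means, quantiles, translation equivariant estimators and smooth M-estimators, under the conditions of Proposition \ref{prop_examples}. For means, the marginals can be lattice, and two moments are enough.

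In the second setting, the inputs are empirical means, and the coordinates are independent given a latent variable that satisfies a spectral gap condition with constant $K$. This includes well-conditioned Gaussian copulas, high temperature Ising models, and Markov random fields of bounded degree with a spectral gap. For binary variables, and for variables with suitably bounded conditional densities, the non-linear part of every regression between the inputs has relative variance $O(K/n)$, whatever $p$ (Proposition \ref{prop_means}). This order is attained (Proposition \ref{prop_lower}).

Both results come from one inequality, Lemma \ref{lm_reduction}. We write a function of an observation as the conditional expectation of a martingale indexed by the coordinates, in a larger space that contains the latent variable. The errors made on the $p$ coordinates are then orthogonal, and their weights have a sum bounded independently of $p$.

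\bigskip
Conditional central limit theorems go back to \cite{Ste57,Hol81}; see \cite{KLP,DT} for rates. These works condition on a statistic of fixed dimension. For sums in high dimension, bounds in entropy or Fisher information are available under a Poincar\'e inequality \cite{CFP,DWX,Ent26}, which excludes discrete and heavy-tailed marginals. Wasserstein bounds for M-estimators \cite{BF} do not control conditional expectations. The near linearity of regressions in \cite{HL93} holds for most low-dimensional projections, whereas we need all subsets of coordinates.

Our proofs use three earlier ideas. The comparison of $n$ summands with two summands in Lemma \ref{lm_two} comes from \cite{DKS01,JB04,Joh20}. The expansion over integer partitions in Lemma \ref{lm_column} is the one used for the broken sample problem \cite{BH05}. The perturbation argument for M-estimators is a case of the stratification method \cite{DLS98}.

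Section \ref{sec_shapley} relates the Shapley effects to the linearity of regressions. Section \ref{sec_general} deals with general estimators and Section \ref{sec_means} with empirical means. Section \ref{sec_conclusion} concludes. The proofs are in the appendices.

\section{The Shapley effects}\label{sec_shapley}

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms, $\|\cdot\|_q$ for the $L^q$ norm and $\|\cdot\|=\|\cdot\|_2$. For $u\subset[1:p]$, let $x_u=(x_j)_{j\in u}$ and $-u=[1:p]\setminus u$. If $Y=f(X)$ has a finite positive variance, the Shapley effects are
\[
\eta_i(X,f)=\frac{1}{\V(Y)}\sum_{u\not\ni i}w_u\Big(\V(\E(Y|X_{u\cup\{i\}}))-\V(\E(Y|X_u))\Big),
\]
where $w_u=\frac1p\binom{p-1}{|u|}^{-1}$. They are non-negative and sum to $1$. For large $p$, most of them are small, so we measure the error on $\eta=(\eta_i)_i$ in $\ell^1$ norm.

If $X^*$ is Gaussian with covariance matrix $\Sigma$ and $\ell(x)=\beta^Tx$, then $\eta(X^*,\ell)$ is obtained from the conditional variances
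\begin{equation}\label{eq_schur}
s^2_{\beta,u}=\beta_{-u}^T\left(\Sigma_{-u,-u}-\Sigma_{-u,u}\Sigma_{u,u}^{-1}\Sigma_{u,-u}\right)\beta_{-u}.
\end{equation}

For a square integrable $X$, let $\delta(X)$ be the smallest $\delta\geq0$ such that
\[
\V(\E(L|X_u))\leq\delta^2\,\V(L)
\]
for every $u$ and every linear combination $L$ of $X_1,\ldots,X_p$ that is uncorrelated with $X_u$. It vanishes exactly when all the regressions between the inputs are affine.

\begin{prop}\label{prop_shapley}
Assume that the correlation matrix $\Gamma$ of $X$ has its spectrum in $[1/K,K]$. Let $X^*$ be Gaussian with the same covariance matrix as $X$, and let $\ell\neq0$ be a linear form. Then
\[
|\eta(X,f)-\eta(X^*,\ell)|_1\leq 2\sqrt{1-\corr(f(X),\ell(X))^2}+4K^4\delta(X)^2 .
\]
If the correlation matrix of $X^*$ is replaced by another one $\Gamma'$ with spectrum in $[1/K,K]$, the bound holds with the additional term $C_K\|\Gamma-\Gamma'\|_{\rm op}$, where $C_K$ depends only on $K$.
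\end{prop}

The first term measures the non-linearity of the model. The rest of the paper is mainly about the second one.

\section{Approximation of general estimators by a Gaussian vector}\label{sec_general}

\subsection{Introduction and notation}

Let $U^{(1)},\ldots,U^{(n)}$ be i.i.d. copies of $U=(U_1,\ldots,U_p)$. We call them the rows, and we call $\bU_j=(U^{(l)}_j)_{l\leq n}$ the column $j$. For a centered function $g$ of a row, let $\G g=n^{-1/2}\sum_l g(U^{(l)})$. We fix $0<\lambda<1\leq\Lambda<\infty$.

\begin{assumption}\label{ass_copula}
$U\sim\mathcal N(0,R)$, where $R$ is a correlation matrix with spectrum in $[\lambda,\Lambda]$.
\end{assumption}

The observed variables are $\tau_j(U_j)$, for arbitrary measurable functions $\tau_j$. Non-decreasing functions give all the laws with this Gaussian copula. We include $\tau_j$ in the estimator. Thus, an \emph{estimator} is a sequence $T=(T_n)$ of measurable functions $T_n:\R^n\to\R$ that are invariant under permutations of their arguments. On an i.i.d. sample from $\gamma=\mathcal N(0,1)$, we require $0<\V(T_n)<\infty$ for large $n$, and we let
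\[
V_n=(T_n-\E(T_n))/\sqrt{\V(T_n)}.
\]

\begin{assumption}\label{ass_regular}
The estimators belong to a fixed family $\mathcal T$ that is \emph{regular} in the following sense. Each $T\in\mathcal T$ has a centered influence function $\psi$ of norm $1$ in $L^2(\gamma)$, and these functions form a relatively compact set. Moreover, as $n\to\infty$, uniformly in $T\in\mathcal T$:
\begin{itemize}
\item[(R1)] $\|V_n-\G\psi\|\to0$;
\item[(R2)] for each centered $g\in L^2(\gamma)$, with $g^\perp=g-\langle g,\psi\rangle\psi$,
\[
\left\|\E\big(e^{i\G g^\perp}\,\big|\,T_n\big)-e^{-\|g^\perp\|^2/2}\right\|_1\to0 .
\]
\end{itemize}
\end{assumption}

This assumption concerns a univariate sample only. A finite union of regular families is regular, so a finite family can be checked one estimator at a time. Affine changes of units do not affect regularity.

Condition (R2) says that the exact value of $T_n$ carries no asymptotic information on the other empirical means, apart from their correlation with $\G\psi$. It does not follow from (R1). For instance, the mean of a variable with values $0$, $1$ and $\sqrt2$ determines the three frequencies.

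We choose $T^1,\ldots,T^p\in\mathcal T$, with repetitions allowed, and the inputs are
\[
\hX_j=T^j_n(\bU_j),\qquad j\in[1:p].
\]
Let $V=(V_1,\ldots,V_p)$ be the vector of standardized inputs, and let $\psi_j$ be the influence function of $T^j$. The asymptotic correlation matrix is given by $\Sigma_{jk}=\E(\psi_j(U_j)\psi_k(U_k))$. It is invertible by Lemma \ref{lm_additive}. Let $X^*$ be a Gaussian vector with correlation matrix $\Sigma$ and the same variances as $\hX$.

\subsection{Theoretical results}

For $\beta\in\R^p$ and $u\subset[1:p]$, the residual of the Gaussian prediction of $\beta^TV$ from $V_u$ is
\[
\Delta_{\beta,u}=\beta^TV-\beta^T\Sigma_{[1:p],u}\Sigma_{u,u}^{-1}V_u .
\]

\begin{prop}\label{prop_main}
Under Assumptions \ref{ass_copula} and \ref{ass_regular}, as $n\to\infty$,
\begin{equation}\label{eq_mean}
\sup\big\|\E(\Delta_{\beta,u}|\hX_u)\big\|\to0
\end{equation}
and, for every $t\in\R$,
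\begin{equation}\label{eq_law}
\sup\left\|\E\big(e^{it\Delta_{\beta,u}}\,\big|\,\hX_u\big)-e^{-t^2s^2_{\beta,u}/2}\right\|_1\to0 .
\end{equation}
The suprema are over all $p\geq1$, all $R$ as in Assumption \ref{ass_copula}, all $T^1,\ldots,T^p\in\mathcal T$, all $u\subset[1:p]$ and all $|\beta|\leq1$.
\end{prop}

For the Shapley effects, we obtain the following.

\begin{corol}\label{cor_main}
Let Assumptions \ref{ass_copula} and \ref{ass_regular} hold.
\begin{itemize}
\item[(a)] There is a sequence $\varepsilon_n\to0$, depending only on $\lambda$, $\Lambda$ and $\mathcal T$, such that for every $p$, every $f$ with $0<\V(f(\hX))<\infty$ and every linear form $\ell\neq0$,
\[
|\eta(\hX,f)-\eta(X^*,\ell)|_1\leq2\sqrt{1-\corr(f(\hX),\ell(\hX))^2}+\varepsilon_n .
\]
\item[(b)] Fix $M\geq1$ and let $\mu=\E(\hX)$. Assume that $n\V(\hX_j)\in[1/M,M]$ for all $j$, that $f$ is $\mathcal C^1$ with $Df(\mu)\neq0$, and that, for all $x$ and $j$,
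\[
|\partial_jf(x)-\partial_jf(\mu)|\leq\sum_kM_{jk}\min(1,|x_k-\mu_k|),
\]
where $M_{jk}\geq0$ and $\sum_j(\sum_kM_{jk})^2\leq M|Df(\mu)|^2$. Then
\[
|\eta(\hX,f)-\eta(X^*,Df(\mu))|_1\to0
\]
as $n\to\infty$, uniformly in $p$, $R$, the estimators and $f$.
\end{itemize}
\end{corol}

The condition on $f$ in (b) holds, for example, for $f(x)=\sum_jF_j(x_j,x_{j+1})$ if the first two derivatives of the $F_j$ are uniformly bounded and $|Df(\mu)|^2$ is of order $p$.

The next proposition shows that (R2) is already necessary for \eqref{eq_law} when $p=2$.

\begin{prop}\label{prop_necessary}
Let $T$ satisfy (R1), let $p=2$, and fix $R_{12}\in(0,1)$. Take $T^1=T$, $u=\{1\}$ and $\beta=(0,1)$. Assume that the norm in \eqref{eq_law} goes to $0$ for every $t$, whenever $\hX_2$ is the empirical mean of a non-constant polynomial of $U_2$. Then $T$ satisfies (R2).
\end{prop}

\subsection{Application to usual estimators}

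Let $\xi=\tau(U_1)$ be an observed variable, and let $T_n$ be a symmetric function of an i.i.d. sample $\xi_1,\ldots,\xi_n$. Suppose that, for a parameter $t_0$ and a centered $\psi_0(\xi)\neq0$ in $L^2$,
\begin{equation}\label{eq_AL}
\|\sqrt n(T_n-t_0)-\G\psi_0\|\to0 .
\end{equation}
This is the usual asymptotic linearity, together with the convergence of the rescaled mean squared error to the asymptotic variance. It implies (R1). It holds for the mean whenever $0<\V(\xi)<\infty$.

\begin{prop}\label{prop_examples}
Under \eqref{eq_AL}, the estimator is regular in each of the following cases.
\begin{itemize}
\item[(a)] $T_n$ is the empirical mean, and the law of $\xi$ is lattice or has a non-zero absolutely continuous part.
\item[(b)] $T_n$ is translation equivariant, and $\xi$ has a density with finite Fisher information.
\item[(c)] $T_n$ is the empirical quantile of a fixed order in $(0,1)$, $\tau$ is non-decreasing, and $\xi$ has a positive continuous density near $t_0$.
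\item[(d)] With probability going to $1$, $\sum_lm(\xi_l,T_n)=0$. Here $m$ is $\mathcal C^1$ on $J\times J'$, for open intervals with $\PP(\xi\in J)=1$ and $t_0\in J'$, and
\[
\E(m(\xi,t_0))=0,\quad\E\Big(\sup_{t\in J'}|\partial_tm(\xi,t)|\Big)<\infty,\quad\E(\partial_tm(\xi,t_0))\neq0 .
\]
Moreover, on some open subinterval of $J$, $\xi$ has a positive $\mathcal C^1$ density and $\partial_xm(\cdot,t_0)$ does not vanish.
\end{itemize}
Furthermore, let $\tau$ range over a compact subset of $L^2(\gamma)$ whose elements are $\mathcal C^1$ on a fixed interval, with $c\leq\tau'\leq1/c$ there for a fixed $c>0$. Then the corresponding empirical means form a regular family.
\end{prop}

Case (b) needs no smoothness of the estimator. It contains Huber estimators, trimmed means and the Hodges--Lehmann estimator. Case (d) contains the maximum likelihood estimators of smooth one-parameter models. The last statement applies to lognormal marginals whose parameters vary in a compact set.

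\section{Rates of convergence for empirical means}\label{sec_means}

\subsection{Theoretical results}

We no longer assume that $U$ is Gaussian, and we use the following condition instead.

\begin{assumption}\label{ass_latent}
There is a random element $Z$ such that $U_1,\ldots,U_p$ are independent conditionally on $Z$ and, for every square integrable $g(U)$,
\[
\V(g(U))\leq K\,\E\big(\V(g(U)|Z)\big).
\]
\end{assumption}

The inequality means that the Gibbs sampler that alternates between $U$ and $Z$ has a spectral gap at least $1/K$ \cite{LWK94}. Assumption \ref{ass_latent} is preserved when each $U_j$ is replaced by a function of $U_j$.

\begin{prop}\label{prop_means}
Let Assumption \ref{ass_latent} hold, and let $\hX=\frac1n\sum_lU^{(l)}$. Assume that each $U_j$ is non-constant and of one of two kinds.
\begin{itemize}
\item[(i)] $U_j\in\{0,1\}$. We then let $\theta_j=\E(\V(U_j|Z))$, which is at least $\V(U_j)/K$.
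\item[(ii)] Let $\nu$ be the uniform law on $[0,1]$ or on $\{0,\ldots,m\}$, and let $c>0$. On an event in $\sigma(Z)$ of probability at least $c$, the law of $U_j$ given $Z$ has a density in $[c,1/c]$ with respect to $\nu$. Outside this event, it is a Dirac mass. We then let $\theta_j=c^4\theta_\nu$, where $\theta_\nu>0$ is a constant that depends only on $\nu$.
\end{itemize}
Let $\theta=\min_j\theta_j$. Then, for all $n$ and $p$,
\[
\delta(\hX)^2\leq\frac{K}{1+(n-1)\theta}.
\]
If $X^*$ is Gaussian with the covariance matrix of $U$, then for $f$ and $\ell$ as in Corollary \ref{cor_main}(a),
\[
|\eta(\hX,f)-\eta(X^*,\ell)|_1\leq2\sqrt{1-\corr(f(\hX),\ell(\hX))^2}+\frac{4K^5}{1+(n-1)\theta}.
\]
\end{prop}

Thus, the sample size has to be compared with the strength of the dependence, and not with the number of inputs. The next proposition shows that this comparison cannot be avoided.

\begin{prop}\label{prop_lower}
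There is $c_0>0$ with the following property. For every $p\geq3$, there is a binary vector satisfying Assumption \ref{ass_latent} with $K=p+1$ and $\theta\geq c_0$ such that, for all $n$ and for $\ell(x)=x_1$,
\[
\delta(\hX)^2\geq c_0\min(1,K/n),\qquad|\eta(\hX,\ell)-\eta(X^*,\ell)|_1\geq c_0\min(1,K/n).
\]
Its coordinates are functions of those of a Gaussian vector whose correlations are all equal to $1/2$.
\end{prop}

Hence, the order $K/n$ for $\delta(\hX)^2$ is optimal. So is the order $1/n$ for the Shapley effects, as seen by taking $p=3$. Taking $p=n$ shows that the upper bound $\Lambda$ cannot be removed from Assumption \ref{ass_copula}. We do not claim that the power $K^5$ is optimal.

\subsection{Application to dependence models}

\begin{prop}\label{prop_models}
Assumption \ref{ass_latent} holds in the following cases.
\begin{itemize}
\item[(a)] Assumption \ref{ass_copula} holds. Then $K=\Lambda/\lambda$.
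\item[(b)] $\PP(U=x)\propto\exp(\frac12x^TJx+h^Tx)$ on $\{-1,1\}^p$, where $J$ is symmetric and $a:=\lambda_{\max}(J)-\lambda_{\min}(J)<1$. Then $K=1/(1-a)$.
\item[(c)] $U$ has the global Markov property on a graph of maximal degree at most $d\geq1$, and $\V(g(U))\leq C\sum_j\E(\V(g(U)|U_{-j}))$ for all square integrable $g(U)$. Then $K$ depends only on $C$ and $d$.
\end{itemize}
\end{prop}

These verifications are known arguments. The one for (b) is from \cite{BB19}, and the one for (c) uses the detectability lemma \cite{AAV16}.

\section{Conclusion}\label{sec_conclusion}

For a well-conditioned Gaussian copula, we have shown that the Gaussian approximation of the Shapley effects can be justified one estimator at a time, however many inputs there are. The argument does not compare joint densities, and it applies to discrete marginals and to non-smooth estimators. For the empirical means of Section \ref{sec_means}, it gives an explicit criterion under a more general dependence condition.

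Some questions remain open. Proposition \ref{prop_main} gives no rate. It does not cover M-estimators that couple all the coordinates in one estimating equation. Our dependence conditions also exclude some laws that \cite{BBDM} allows for fixed $p$. Finally, we have treated the matrix $\Sigma$ as known. By Proposition \ref{prop_shapley}, it suffices to estimate it in operator norm, but for $p\gg n$ this requires additional structure.

\clearpage
\appendix
\section*{Appendices}

The symbols $C_{\sup}<\infty$ and $C_{\inf}>0$ denote constants that may change from line to line and never depend on $n$ or $p$. When a latent variable is present, the rows are i.i.d. copies of $(U,Z)$, and $\G$ acts on functions of $(U,Z)$. A bold letter denotes the $n$ copies of a variable.

We use two standard facts. Let $g_n$ be random vectors of fixed dimension such that $\E(g_n|W_n)=0$, the $|g_n|^2$ are uniformly integrable, and $\cov(g_n)\to\Gamma$.
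\begin{itemize}
\item[(F1)] The variables $|\G g_n|^2$ are uniformly integrable. This follows from truncation and a fourth moment bound.
\item[(F2)] Given $\bW_n$, the covariance matrix of $\G g_n$ converges to $\Gamma$ in $L^1$, and its law converges weakly to $\mathcal N(0,\Gamma)$ in probability. This follows from the weak law of large numbers and the Lindeberg theorem.
\end{itemize}

\section{Proofs for Section \ref{sec_shapley}}

\begin{proof}[Proof of Proposition \ref{prop_shapley}]
We may standardize the inputs. On centered variables, let $E_u$ be the conditional expectation given $X_u$. Let $P_u$ be the orthogonal projection on the span of $(X_j)_{j\in u}$, and $P=P_{[1:p]}$. Put $D_{i,u}=E_{u\cup\{i\}}-E_u$. For a centered function $Y$ of $X$, we have
\[
\|Y\|^2\eta_i=\sum_{u\not\ni i}w_u\|D_{i,u}Y\|^2,\qquad\sum_i\sum_{u\not\ni i}w_u\|D_{i,u}Y\|^2=\|Y\|^2 .
\]
Let $Y$ and $L=\beta^TX$ be $f(X)$ and $\ell(X)$, centered and normalized. By the Cauchy--Schwarz inequality,
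\[
|\eta(X,f)-\eta(X,\ell)|_1\leq\|Y-L\|\,\|Y+L\|=2\sqrt{1-\corr(Y,L)^2}.
\]

For $i\notin u$, let $y_{i,u}$ be $X_i-P_uX_i$ divided by its norm, and let $b_{i,u}=\langle L,y_{i,u}\rangle$. Then $\eta_i(X^*,\ell)=\sum_{u\not\ni i}w_ub_{i,u}^2$. With $A_u=E_u(L-P_uL)$, we have $\langle D_{i,u}L,y_{i,u}\rangle=b_{i,u}-\langle A_u,y_{i,u}\rangle$. Hence
\[
\|D_{i,u}L\|^2\geq b_{i,u}^2-2|b_{i,u}|\,|\langle A_u,y_{i,u}\rangle| .
\]
The two vectors of Shapley effects have the same sum, so
\[
|\eta(X,\ell)-\eta(X^*,\ell)|_1\leq4\sum_{u\neq[1:p]}w_u\sum_{i\notin u}|b_{i,u}|\,|\langle A_u,y_{i,u}\rangle| .
\]
The Schur complement $S_u=((\Gamma^{-1})_{-u,-u})^{-1}$ has its spectrum in $[1/K,K]$. Thus, the Gram matrix of $(y_{i,u})_{i\notin u}$ has norm at most $K^2$. The inner sum is then at most $K^2\|L-P_uL\|\,\|(P-P_u)A_u\|$.

The operator $E_u(P-P_u)$ and its adjoint have norm at most $\delta(X)$, so $\|(P-P_u)A_u\|\leq\delta(X)^2\|L-P_uL\|$. Finally, $\|L-P_uL\|^2\leq K|\beta_{-u}|^2$ and
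\begin{equation}\label{eq_weights}
\sum_{u\neq[1:p]}w_u|\beta_{-u}|^2=|\beta|^2\leq K,
\end{equation}
since $\sum_{u\not\ni i}w_u=1$. This gives the term $4K^4\delta(X)^2$.

For the last assertion, note that $b_{i,u}^2=(S_u\beta_{-u})_i^2/(S_u)_{ii}$. Replacing $\Gamma$ by $\Gamma'$ changes $S_u$ by at most $K^4\|\Gamma-\Gamma'\|_{\rm op}$ in operator norm. Hence it changes $(b_{i,u}^2)_{i\notin u}$ by at most $C_K\|\Gamma-\Gamma'\|_{\rm op}|\beta_{-u}|^2$ in $\ell^1$ norm. We sum with \eqref{eq_weights}. Dividing by the new total variance at most doubles the resulting distance.
\end{proof}

\section{Reduction to one column}\label{app_reduction}

In this appendix, Assumption \ref{ass_latent} holds.

\begin{lm}\label{lm_additive}
For square integrable $a_j=a_j(U_j)$,
\[
K^{-1}\sum_j\V(a_j)\leq\V\Big(\sum_ja_j\Big)\leq K\sum_j\V(a_j).
\]
\end{lm}

\begin{proof}
By conditional independence, $\E(\V(\sum_ja_j|Z))=\sum_j\E(\V(a_j|Z))$. Each expected conditional variance lies between $1/K$ times the variance and the variance.
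\end{proof}

Let $\psi_j=\psi_j(U_j)$ be centered, non-zero and square integrable. Write
\[
W_j=(Z,U_1,\ldots,U_{j-1}),\qquad\tp_j=\psi_j-\E(\psi_j|Z).
\]
The law of $U_j$ given $W_j$ is its law given $Z$, and $\tp_j\neq0$ by Assumption \ref{ass_latent}.

\begin{lm}\label{lm_reduction}
Let $q=q(U)$ be centered and square integrable. There are functions $d_j$ of $(U_j,W_j)$, linear in $q$, such that
\[
\E(d_j|W_j)=0,\qquad\sum_j\|d_j\|^2\leq K\|q\|^2,\qquad\langle d_j,\tp_j\rangle=\langle q,\psi_j\rangle,
\]
and such that the following holds. Let $c_j=\langle q,\psi_j\rangle/\|\tp_j\|^2$, and let $e_j=d_j-c_j\tp_j$, which is the part of $d_j$ orthogonal to $\tp_j$. If each $\hX_j$ is a function of $\bU_j$, then
\begin{equation}\label{eq_reduction}
\Big\|\E\Big(\G q-\sum_jc_j\G\tp_j\,\Big|\,\hX\Big)\Big\|^2\leq\sum_j\big\|\E(\G e_j\,|\,\hX_j,\bW_j)\big\|^2 .
\end{equation}
If $\langle q,\psi_j\rangle=0$ for all $j\in u$, the right-hand side also bounds $\|\E(\G q|\hX_u)\|^2$.
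\end{lm}

\begin{proof}
On centered functions of $U$, consider the self-adjoint operator $\mathcal Pg=\E(\E(g|Z)|U)$. We have
\[
\langle g,(I-\mathcal P)g\rangle=\E(\V(g|Z))\geq\|g\|^2/K .
\]
So we can define $g=(I-\mathcal P)^{-1}q$ and $d=g-\E(g|Z)$. Then
\[
\E(d|U)=q,\qquad\E(d|Z)=0,\qquad\|d\|^2=\langle g,q\rangle\leq K\|q\|^2 .
\]
Let $d_j=\E(d|U_j,W_j)-\E(d|W_j)$. These are martingale differences with sum $d$, which gives the first two properties. The variable $\tp_j$ is also a martingale difference at step $j$. Therefore
\[
\langle d_j,\tp_j\rangle=\langle d,\tp_j\rangle=\langle d,\psi_j\rangle=\langle q,\psi_j\rangle .
\]

The rows are independent, so $\E(\G d|\bU)=\G q$. The left-hand side of \eqref{eq_reduction} is thus $\|\E(\sum_j\G e_j|\hX)\|^2$. It is at most $\|\sum_jA_j\|^2$, where $A_j=\E(\G e_j|\hX,\bZ)$. Given $\bZ$, the columns are independent, and $\G e_j$ involves only the first $j$ of them. Hence
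\[
A_j=\E(\G e_j|\hX_1,\ldots,\hX_j,\bZ).
\]
Since $\E(\G e_j|\bW_j)=0$, we get $\E(A_j|\hX_1,\ldots,\hX_{j-1},\bZ)=0$. So the $A_j$ are orthogonal. Also $\|A_j\|\leq\|\E(\G e_j|\hX_j,\bW_j)\|$, because the latter $\sigma$-field is larger. This proves \eqref{eq_reduction}.

For the last assertion, $c_j=0$ when $j\in u$, and $\E(\G\tp_j|\hX_u,\bZ)=0$ when $j\notin u$.
\end{proof}

\section{Proofs for Section \ref{sec_general}}

\subsection{The latent variable}\label{app_latent}

Let $\sigma=\sqrt\lambda$, $r=\sqrt{1-\lambda}$ and $K=\Lambda/\lambda$. We write
\[
U=Z+\sigma N,\qquad Z\sim\mathcal N(0,R-\lambda I),\quad N\sim\mathcal N(0,I),
\]
with $Z$ and $N$ independent. We recall three properties of Gaussian spaces \cite{Jan97}.
\begin{itemize}
\item The maximal correlation of two jointly Gaussian vectors is attained by linear forms.
\item The conditional expectation given a family of linear forms commutes with the projections on the Wiener chaoses.
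\item A polynomial $F$ of degree at most $D$ satisfies $\|F\|_4\leq3^{D/2}\|F\|$.
\end{itemize}
Since $R-\lambda I\leq(1-1/K)R$, the first property gives Assumption \ref{ass_latent}. It also gives this assumption, with the same $K$, for the columns $\bU_1,\ldots,\bU_p$ and the latent variable $\bZ$. So Lemma \ref{lm_additive} applies to functions of the columns. In particular, $\Sigma$ and $\cov(V)$ have their spectra in $[1/K,K]$. With $\rho_n=\sup_{\mathcal T}\|V_n-\G\psi\|\to0$, we also have, for all $b\in\R^p$,
\begin{equation}\label{eq_remainder}
\Big\|\sum_jb_j(V_j-\G\psi_j)\Big\|\leq\sqrt K\,|b|\,\rho_n .
\end{equation}
Finally, $\|\tp_j\|\geq\sigma$, because the correlation of $U_j$ and $Z_j$ is $r$.

\subsection{The case of one column}

In this subsection, $U$ and $N$ are scalar. Let $W$ be a centered Gaussian vector of any dimension, let $\zeta\sim\gamma$ be a linear form of $W$, and let $N\sim\gamma$ be independent of $W$. Put $U=r\zeta+\sigma N$. For $T\in\mathcal T$, let $\tp=\psi(U)-\E(\psi(U)|W)$, and let $\Pi$ be the projection on the orthogonal complement of $\tp$.

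The next lemma shows that (R2) remains useful when $\bW$ is also observed.

\begin{lm}\label{lm_column}
For each $D\geq1$,
\[
\epsilon_n(D):=\sup\big\|\E\big(\G\Pi d\,\big|\,T_n(\bU),\bW\big)\big\|\underset{n\to\infty}{\longrightarrow}0 .
\]
The supremum is over $T\in\mathcal T$, over $(W,\zeta)$, and over the polynomials $d$ in $(N,W)$ of degree at most $D$ such that $\E(d|W)=0$ and $\|d\|\leq1$.
\end{lm}

\begin{proof}
Make an arbitrary choice of these objects for each $n$. It suffices to show that every subsequence has a further subsequence along which the norm goes to $0$.

We can thus assume that the influence functions converge to some $\psi$. Then (R1) and (R2) hold along the sequence with this fixed $\psi$. Using it in the definition of $\Pi$ changes $\Pi d$ by $o(1)$ in $L^2$, since $\|\tp\|\geq\sigma$. Let $e=\Pi d$, which depends on $n$. We can also assume that $\|e\|$ converges.

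The polynomials $d$ are bounded in $L^4$, and $\tp$ is a fixed function of $(N,\zeta)$. So the variables $e^2$ are uniformly integrable. By (F1), convergence in $L^1$ is enough. That is, we have to prove that
\begin{equation}\label{eq_goal}
\E\big(\G e\;\phi_n(T_n,\bW)\big)\to0
\end{equation}
for all measurable $\phi_n$ with $|\phi_n|\leq1$. Fix $\varepsilon>0$. Let $(h_a)_{a\geq0}$ be the orthonormal Hermite polynomials, and let $\gamma_n=\gamma^{\otimes n}$.

\medskip\noindent\emph{Step 1: only finitely many symmetric polynomials matter.}
We expand $d$ and $\tp$ in the $h_a(N)$, $a\geq1$, and we truncate the coefficients. Those of $d$ are bounded in $L^4$ and vanish for $a>D$. We obtain $A$ and $B$, independent of $n$, and
\[
e'=\sum_{a=1}^Ah_a(N)\,b_a(W),\qquad|b_a|\leq B,\qquad\|e-e'\|\leq\varepsilon .
\]

For an integer partition $\alpha=(\alpha_1,\ldots,\alpha_m)$ with $m\leq n$ positive parts, let $H_\alpha$ be the function
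\begin{equation}\label{eq_H}
n^{-m/2}\sum_{l_1,\ldots,l_m\text{ distinct}}\ \prod_{s=1}^mh_{\alpha_s}(x_{l_s}),
\end{equation}
normalized in $L^2(\gamma_n)$. With $H_\emptyset=1$, these functions form an orthonormal basis of the symmetric functions. The function $H_\alpha$ lies in the chaos of order $k=|\alpha|=\sum_s\alpha_s$. Let
\[
m_\alpha(\bW)=\E\big(\G e'\;H_\alpha(\bU)\,\big|\,\bW\big).
\]
By Mehler's formula, $\E(H_\alpha(\bU)|\bW)=r^kH_\alpha(\boldsymbol\zeta)$. Gaussian integration by parts then gives
\[
\E\big(h_a(N^{(l)})H_\alpha(\bU)\,\big|\,\bW\big)=\frac{(\sigma/r)^a}{\sqrt{a!}}\,r^k\,\partial_l^aH_\alpha(\boldsymbol\zeta).
\]
By the Cauchy--Schwarz inequality in $l$,
\[
|m_\alpha(\bW)|\leq Br^k\sum_{a=1}^A(\sigma/r)^a\Big(\sum_{l=1}^n\big(\partial_l^aH_\alpha(\boldsymbol\zeta)\big)^2\Big)^{1/2}.
\]
A function $H$ of norm $1$ in the chaos of order $k$ satisfies $\sum_l\|\partial_l^aH\|^2\leq k^a$, as one sees on products of Hermite polynomials. Hence $\E(m_\alpha^2)\leq C_{\sup}k^Ar^{2k}$.

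The number of partitions of $k$ is $e^{O(\sqrt k)}$, and $r<1$. So there is $k_0$, independent of $n$, such that $\sum_{|\alpha|>k_0}\E(m_\alpha^2)\leq\varepsilon^2$.

Now let $F(x,\mathbf w)$ be measurable, symmetric in $x\in\R^n$, with $|F|\leq2$. Fix $\mathbf w$. The linear form $H\mapsto\E(\G e'\,H(\bU)|\bW=\mathbf w)$ is continuous on $L^2(\gamma_n)$. Indeed, since $\sigma<1$, it is given by a bounded density with respect to $\gamma_n$. We can therefore apply it term by term to the expansion of $F(\cdot,\mathbf w)$ in the $H_\alpha$. Bounding the terms with $|\alpha|>k_0$ by the Cauchy--Schwarz inequality and integrating in $\mathbf w$, we get
\begin{equation}\label{eq_lowdegree}
\big|\E(\G e\;F(\bU,\bW))\big|\leq4\varepsilon+C_{\sup}\sum_{|\alpha|\leq k_0}\sup_{\mathbf w}\big|\langle F(\cdot,\mathbf w),H_\alpha\rangle_{\gamma_n}\big| ,
\end{equation}
where $C_{\sup}$ depends on $\varepsilon$.

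\medskip\noindent\emph{Step 2: the estimator can be rounded.}
In this step, conditional expectations are taken under $\gamma_n$. Fix $\alpha$. By inclusion--exclusion, \eqref{eq_H} is a fixed polynomial in the variables
\[
n^{-|S|/2}\sum_l\prod_{s\in S}h_{\alpha_s}(x_l),\qquad\emptyset\neq S\subset[1:m].
\]
For $|S|\geq2$, these converge to constants in every $L^q$, $q<\infty$. The normalizing factor of $H_\alpha$ also converges. Thus, up to $o(1)$ in $L^2$, $H_\alpha$ is a fixed polynomial of $Y_n=(\G h_1,\ldots,\G h_{|\alpha|})$; see also \cite{RV80}.

All the moments of $Y_n$ are bounded in $n$. So this polynomial is arbitrarily close in $L^1$, uniformly in $n$, to a trigonometric polynomial of $Y_n$. To see this, approximate it by a continuous function with compact support, make that function periodic on a large box, and use the Weierstrass theorem.

By (R1) and (R2), for every centered $g$,
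\[
\E(e^{i\G g}|T_n)=e^{i\langle g,\psi\rangle V_n}e^{-\|g^\perp\|^2/2}+o(1)\quad\text{in }L^1 .
\]
Consequently, for large $n$, $\E(H_\alpha|T_n)$ is arbitrarily close in $L^1$ to a fixed bounded Lipschitz function of $V_n$. As $(V_n)$ is tight, the same holds with a step function.

For a finite partition $\mathcal I$ of $\R$ into intervals, let $\mathcal B_n\subset\sigma(T_n)$ be generated by the events $\{V_n\in I\}$, $I\in\mathcal I$. We have shown that
\[
\limsup_n\sum_{|\alpha|\leq k_0}\big\|\E(H_\alpha|T_n)-\E(H_\alpha|\mathcal B_n)\big\|_1
\]
can be made arbitrarily small by the choice of $\mathcal I$.

For each $\mathbf w$, let $\bar\phi_n(\cdot,\mathbf w)=\E(\phi_n(T_n,\mathbf w)|\mathcal B_n)$, and let $F=\phi_n-\bar\phi_n$. This function is symmetric because $T_n$ is symmetric. Moreover,
\[
|\langle F(\cdot,\mathbf w),H_\alpha\rangle_{\gamma_n}|\leq\big\|\E(H_\alpha|T_n)-\E(H_\alpha|\mathcal B_n)\big\|_1 .
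\]
We choose $\mathcal I$ so that the right-hand side of \eqref{eq_lowdegree} is at most $5\varepsilon$ for large $n$.

\medskip\noindent\emph{Step 3: the rounded estimator.}
We return to the joint law of $(\bU,\bW)$. Since $|\bar\phi_n|\leq1$,
\[
|\E(\G e\;\bar\phi_n)|\leq\sum_{I\in\mathcal I}\big\|\E(\G e\;\mathbf 1_{V_n\in I}\,|\,\bW)\big\|_1 .
\]
By (R1) and the central limit theorem, we can replace $V_n$ by $\G\psi$ at a cost $o(1)$. The variable $\G\psi-\G\tp$ is a function of $\bW$. So it suffices to prove that
\[
\sup_{I\text{ interval}}\big|\E(\G e\;\mathbf 1_{\G\tp\in I}\,|\,\bW)\big|\to0\quad\text{in }L^1 .
\]
We have $\langle e,\tp\rangle=0$. By (F2), the conditional law of $(\G e,\G\tp)$ converges in probability to that of a centered Gaussian vector with independent coordinates. The second coordinate is non-degenerate, and the conditional second moments converge. Hence the supremum goes to $0$ in probability. It is bounded in $L^2$, so it goes to $0$ in $L^1$.

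The upper limit of the absolute value in \eqref{eq_goal} is therefore at most $5\varepsilon$, which concludes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop_main}}

Below, each $o(1)$ is uniform over the objects in the supremum.

Write $\Delta=\Delta_{\beta,u}=b^TV$ and $q=\sum_jb_j\psi_j(U_j)$. Then $q$ is orthogonal to $\psi_j$ for $j\in u$. We have $\|q\|^2=s_{\beta,u}^2\leq K$ and $|b|\leq K$. By \eqref{eq_remainder}, $\|\Delta-\G q\|=o(1)$.

We apply Lemma \ref{lm_reduction} to $q$. Let the superscript $>D$ denote the projection on the chaoses of order larger than $D$ in the Gaussian space of $(Z,N)$. The map $q\mapsto d_j$ is built from Gaussian conditional expectations, so it commutes with this projection. By Lemmas \ref{lm_reduction} and \ref{lm_additive},
\[
\sum_j\|d_j^{>D}\|^2\leq K\|q^{>D}\|^2\leq K^4t_D^2,\qquad t_D:=\sup_{\mathcal T}\|\psi^{>D}\| .
\]
By relative compactness, $t_D\to0$ as $D\to\infty$.

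Lemma \ref{lm_column} applies to $d_j-d_j^{>D}$, with $W=W_j$, $\zeta=Z_j/r$ and the noise $N_j$. It gives
\[
\|\E(\G e_j|\hX_j,\bW_j)\|\leq\epsilon_n(D)\|d_j\|+\|d_j^{>D}\| .
\]
The square root of the right-hand side of \eqref{eq_reduction} is thus at most $K\epsilon_n(D)+K^2t_D$. This bound does not depend on $p$. Letting $n\to\infty$ and then $D\to\infty$, we obtain \eqref{eq_mean}, and also
\begin{equation}\label{eq_ibp}
\|\E(\Delta-S|\hX)\|=o(1),\qquad S:=\sum_{j\notin u}c_j\G\tp_j .
\end{equation}
Note that $\sigma^2|c|^2\leq\|S\|^2\leq K^2$. In particular, $\sum_j|b_jc_j|\leq C_{\sup}$.

\medskip
We now prove \eqref{eq_law}. Let $\phi$ be a complex function of $\hX_u$ with $|\phi|\leq1$, and let $\chi(t)=\E(e^{it\Delta}\phi)$. The estimates below are uniform in $\phi$ and in $t$ in a compact set. By \eqref{eq_ibp},
\[
\chi'(t)=i\,\E(Se^{it\G q}\phi)+o(1).
\]
Let $\mathcal G=\sigma(\bZ,(\bU_j)_{j\in u})$ and $S'=\sum_{j\notin u}b_j\G\tp_j$. Then $\phi$ and $\G q-S'$ are $\mathcal G$-measurable. Given $\mathcal G$, the variables $x_{lj}=\tp_j^{(l)}$, for $l\leq n$ and $j\notin u$, are independent and centered. Let
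\[
v_{lj}=\E(x_{lj}^2|\mathcal G),\qquad\omega_{lj}=\min(2,|tb_jx_{lj}|/\sqrt n).
\]
We remove the term $(l,j)$ from $S'$, expand its exponential to first order, and put it back. This gives
\[
\Big|\E(x_{lj}e^{itS'}|\mathcal G)-\frac{itb_j}{\sqrt n}v_{lj}\E(e^{itS'}|\mathcal G)\Big|
\leq\frac{|tb_j|}{\sqrt n}\,\E\big((x_{lj}^2+v_{lj})\omega_{lj}\,\big|\,\mathcal G\big).
\]
By relative compactness, the variables $x_{lj}^2$ and $v_{lj}$ are uniformly integrable. Hence, uniformly in $j$,
\[
\E((x_{lj}^2+v_{lj})\omega_{lj})=o(1),\qquad\Big\|\frac1n\sum_lv_{lj}-\|\tp_j\|^2\Big\|_1=o(1).
\]
We multiply by $c_j/\sqrt n$ and we sum over $l$ and $j$. Since
\[
\sum_{j\notin u}b_jc_j\|\tp_j\|^2=\sum_jb_j\langle q,\psi_j\rangle=s^2_{\beta,u},
\]
we find $\E(Se^{itS'}|\mathcal G)=its^2_{\beta,u}\E(e^{itS'}|\mathcal G)+o(1)$ in $L^1$. Therefore
\[
\chi'(t)=-ts^2_{\beta,u}\chi(t)+o(1),
\]
and $\chi(t)=e^{-t^2s^2_{\beta,u}/2}\E(\phi)+o(1)$. Taking the supremum over $\phi$ gives \eqref{eq_law}.\qed

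\subsection{Proof of Corollary \ref{cor_main}}

(a) Let $L=\beta^TV$ be uncorrelated with $V_u$. Then $\E(L|V_u)$ is orthogonal to the linear forms of $V_u$. By \eqref{eq_mean}, it is within $o(1)|\beta|$ of one of them. So its norm is $o(1)|\beta|$, and $|\beta|\leq\sqrt K\|L\|$. Hence $\delta(\hX)\to0$ uniformly. By \eqref{eq_remainder}, $\|\cov(V)-\Sigma\|_{\rm op}\leq2K\rho_n$. We conclude with Proposition \ref{prop_shapley}.

(b) Let $\ell=Df(\mu)$ and $\mathcal R=f-\ell$. We have
\[
1-\corr(f(\hX),\ell(\hX))^2\leq\frac{\V(\mathcal R(\hX))}{\V(\ell(\hX))},\qquad\V(\ell(\hX))\geq\frac{|Df(\mu)|^2}{KMn}.
\]
Let $\hX^{[j]}$ be obtained by resampling column $j$ given $\bZ$, and let $V_j'$ be its standardized coordinate $j$. Assumption \ref{ass_latent} for the columns and the Efron--Stein inequality give
\[
\V(\mathcal R(\hX))\leq\frac K2\sum_j\|\mathcal R(\hX)-\mathcal R(\hX^{[j]})\|^2 .
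\]
By the mean value theorem,
\[
|\mathcal R(\hX)-\mathcal R(\hX^{[j]})|\leq\sqrt{\frac Mn}\sum_kM_{jk}\,|V_j-V_j'|\min\Big(1,\sqrt{\frac Mn}\,(|V_k|+|V_j'|)\Big).
\]
By (R1) and (F1), the factor of $M_{jk}$ in the sum goes to $0$ in $L^2$, uniformly. Thus $n\V(\mathcal R(\hX))=o(1)|Df(\mu)|^2$, and (a) applies.\qed

\subsection{Proof of Proposition \ref{prop_necessary}}

Let $\pi$ be a centered polynomial of norm $1$, and let $g(U_1)=\E(\pi(U_2)|U_1)$. Then $\Sigma_{12}=\langle g,\psi\rangle$. With $g'=\pi(U_2)-g(U_1)$, we have
\[
\Delta_{\beta,u}=\G g^\perp+\G g'+o(1)\ \text{ in }L^2,\qquad s^2_{\beta,u}=\|g^\perp\|^2+\|g'\|^2 .
\]
By (F2), $\E(e^{it\G g'}|\bU_1)\to e^{-t^2\|g'\|^2/2}$ in probability. So the assumption gives (R2) for $tg$. By Mehler's formula, every centered polynomial has this form. Finally, the set of functions for which (R2) holds is closed in $L^2(\gamma)$.\qed

\subsection{Proof of Proposition \ref{prop_examples}}

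Let $Y_n=\sqrt n(T_n-t_0)$. Let $g$ be centered and orthogonal to $\psi$, and let $|\phi_n|\leq1$. We have to show that
\[
A_n:=\E\Big(\big(e^{i\G g}-e^{-\|g\|^2/2}\big)\phi_n(Y_n)\Big)\to0 .
\]
If the $\phi_n$ are uniformly Lipschitz, this follows from the joint central limit theorem. In each case, we reduce the problem to Lipschitz functions.

\medskip\noindent\emph{Case (a).}
Fix $\varepsilon\in(0,1)$, and write $Y_n=Y_n'+Y_n''$, where $Y''_n$ contains the last $\lceil\varepsilon n\rceil$ terms. Removing the same terms from $\G g$ changes $A_n$ by at most $\sqrt\varepsilon\|g\|+o(1)$. After that, we can replace $\phi_n(Y_n)$ by $\bar\phi_n(Y_n')$, where $\bar\phi_n(y)=\E(\phi_n(y+Y_n''))$. Let $\varphi$ be the density of $\mathcal N(0,\varepsilon\V(\xi))$.

Suppose that $\xi$ has an absolutely continuous part. By Prokhorov's theorem \cite[Chapter 4]{IL71}, the law of $Y_n''$ converges to $\varphi$ in total variation. So $\bar\phi_n(y)=\int\phi_n(x)\varphi(x-y)dx+o(1)$, uniformly in $y$.

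Suppose that $\xi$ is lattice with maximal span $h$. Gnedenko's local limit theorem \cite[Chapter 4]{IL71} and Scheff\'e's argument give
\[
\bar\phi_n(y)=\frac{h}{\sqrt n}\sum_x\phi_n(x)\varphi(x-y)+o(1),
\]
uniformly over the values $y$ of $Y_n'$, where $x$ runs over the lattice of $Y_n$.

In both situations, the main term is bounded and Lipschitz on $\R$, uniformly in $n$. The central limit theorem for the remaining terms gives $\limsup|A_n|\leq C_{\sup}\sqrt\varepsilon$.

\medskip\noindent\emph{The family of means.}
The variances of the $\tau(U_1)$ are bounded below, so the influence functions form a compact set. The law of each $\tau(U_1)$ dominates a fixed multiple of the uniform law on an interval of fixed length. Writing it as a mixture, with probability going to $1$ at least $C_{\inf}\varepsilon n$ of the last $\lceil\varepsilon n\rceil$ terms have this uniform law. By Prokhorov's theorem for the uniform law, $\bar\phi_n$ is within $o(1)$ of a function that is bounded and Lipschitz, uniformly in $n$ and $\tau$. The central limit theorem is uniform by compactness. The proof of (a) is therefore uniform in $\tau$.

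\medskip\noindent\emph{Cases (b) and (d).}
Applying (F2) to $g-\E(g|\xi)$, we may assume that $g$ is a function of $\xi$. In case (b), let $\chi=1$. In case (d), let $\chi\geq0$ be smooth and non-zero, with compact support in the subinterval of the statement.

The Hellinger distance between the laws of $\xi$ and $\xi+s\chi(\xi)$ is $O(s)$ as $s\to0$. In (b), this follows from the finite Fisher information. In (d), the ratio of the two laws is $1+O(s)$. Hence, for $s\in[0,1]$ and large $n$, the law of the sample
\[
\xi_l^s=\xi_l+s\chi(\xi_l)/\sqrt n,\qquad l\leq n,
\]
is within $C_{\sup}s$ of the law of the original sample in total variation.

Let $Y_n(s)$ be $Y_n$ computed on this sample. In case (b), $Y_n(s)=Y_n+s$.

In case (d), by the uniform law of large numbers, there is a neighbourhood of $t_0$ with the following property. With probability going to $1$, for all $s\in[0,1]$, the function $t\mapsto\frac1n\sum_lm(\xi^s_l,t)$ has a unique root in it, and its derivative there is bounded away from $0$. For $s=0$, this root equals $T_n$ with probability going to $1$. We may thus replace $T_n$ by this root in $A_n$. By the implicit function theorem, uniformly in $s$ and in probability,
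\[
\frac{d}{ds}Y_n(s)\to c:=-\frac{\E(\chi(\xi)\partial_xm(\xi,t_0))}{\E(\partial_tm(\xi,t_0))}\neq0 .
\]
Here we used that only the observations in the compact support of $\chi$ move, and that the root moves by $O(n^{-1/2})$.

Put $c=1$ in case (b). In both cases, a change of variables gives
\[
\frac1\varepsilon\int_0^\varepsilon\phi_n(Y_n(s))ds=\bar\phi_n(Y_n)+o_{\PP}(1),\qquad\bar\phi_n(y):=\frac1\varepsilon\int_0^\varepsilon\phi_n(y+cs)ds ,
\]
and the $\bar\phi_n$ are uniformly Lipschitz.

Let $g_0$ be a centered, bounded and Lipschitz function of $\xi$. Moving the sample changes $\G g_0$ by at most $C_{g_0}s$. We replace $g$ by $g_0$ in $e^{i\G g}$, move the sample, average over $s\in[0,\varepsilon]$, and return to $g$. This yields
\[
\limsup|A_n|\leq2\|g-g_0\|+(C_{g_0}+C_{\sup})\varepsilon .
\]
We let $\varepsilon\to0$ and then $g_0\to g$. Note that we only used \eqref{eq_AL} in probability.

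\medskip\noindent\emph{Case (c).}
The estimator is the image by $\tau$ of the empirical quantile of the Gaussian sample. By Bahadur's representation, the two quantiles have the same normalized influence function. The Gaussian quantile satisfies (R2) by case (b). So does $T_n$, by the tower property.\qed

\section{Proofs for Section \ref{sec_means}}

\subsection{Proof of Proposition \ref{prop_means}}

Fix $j$, and write $(U,W)$ for $(U_j,W_j)$. Let $(U',W')$ be an independent copy. For a square integrable $a=a(U,W)$, let
\begin{align*}
\mathcal D(a)&=\E\big(\V(a(U,W)+a(U',W')\,|\,U+U',W,W')\big),\\
\mathcal M(a)&=\min_{t\in\R}\E\big(\V(a-tU|W)\big).
\end{align*}

\begin{lm}\label{lm_gap}
We have $\mathcal D(a)\geq2\theta_j\mathcal M(a)$.
\end{lm}

\begin{proof}
In case (i), write $a=a_0(W)+Ub(W)$, $\pi=\PP(U=1|W)$ and $v=\pi(1-\pi)$. Only the event $U+U'=1$ contributes to $\mathcal D(a)$. With primes for the second copy,
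\[
\mathcal D(a)=\E\left(\frac{vv'(b-b')^2}{\pi(1-\pi')+\pi'(1-\pi)}\right)\geq\E\big(vv'(b-b')^2\big)=2\,\E(v)\,\mathcal M(a),
\]
where $0/0=0$.

In case (ii), assume first that $U\sim\nu$ is independent of $W$. For a centered $s\in L^2(\nu)$, let $s^\circ$ be its part orthogonal to the affine functions. There is $\theta_\nu\in(0,1/2]$ such that
\begin{equation}\label{eq_cauchy}
\E\big(\V(s(U)+s(U')|U+U')\big)=2\|s\|^2-4\|\E(s(U)|U+U')\|^2\geq2\theta_\nu\|s^\circ\|^2 .
\end{equation}
Indeed, the operator $s\mapsto\E(s(U)|U+U')$ is compact. On $[0,1]$, its squared Hilbert--Schmidt norm is $2$. If \eqref{eq_cauchy} failed, there would thus be $s=s^\circ\neq0$ such that $s(U)+s(U')$ is a function of $U+U'$. Taking a mixed second difference, or a mixed second derivative in the sense of distributions, we see that $s$ would be affine. This is a contradiction.

Now, let $a_w$ be $a(\cdot,w)$ centered under $\nu$, and let $\bar a=\E(a_W)$. We split $a_w(U)+a_{w'}(U')$ into its symmetric and antisymmetric parts in $(U,U')$. The second part is orthogonal to all the symmetric functions. By \eqref{eq_cauchy} for $s=(a_w+a_{w'})/2$ and by Jensen's inequality,
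\[
\mathcal D(a)\geq\E\big(\|a_W-\bar a\|^2_{L^2(\nu)}\big)+2\theta_\nu\|\bar a^\circ\|^2\geq2\theta_\nu\mathcal M(a).
\]

In general, let $B$ be the event of the statement. Let $\mathcal D_0$ and $\mathcal M_0$ correspond to the law where $W$ is conditioned on $B$ and $U\sim\nu$ is independent of it. An expected conditional variance is an infimum of integrals of squares, so it is monotone in the underlying measure. Hence $\mathcal D\geq\PP(B)^2c^2\mathcal D_0$ and $\mathcal M\leq\PP(B)c^{-1}\mathcal M_0$. This gives the result.
\end{proof}

\begin{lm}\label{lm_two}
If $e=e(U,W)$ satisfies $\E(e|W)=0$ and $\E(eU)=0$, then
\[
\|\E(\G e|\hX_j,\bW)\|^2\leq\frac{\|e\|^2}{1+(n-1)\theta_j}.
\]
\end{lm}

\begin{proof}
The case $n=1$ is clear. For $n\geq2$, let $\phi=\E(\G e|\hX_j,\bW)$. It is a centered symmetric function of the rows. Let $\phi_1$ and $\phi_2$ be the first two kernels of its Hoeffding decomposition.

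The conditional expectation of $\phi$ given the first two rows is
\[
\phi_1(U^{(1)},W^{(1)})+\phi_1(U^{(2)},W^{(2)})+\phi_2 .
\]
It is a function of $(U^{(1)}+U^{(2)},W^{(1)},W^{(2)})$. Hence $\mathcal D(\phi_1)\leq\|\phi_2\|^2$. By Lemma \ref{lm_gap},
\[
\|\phi\|^2\geq n\|\phi_1\|^2+\binom n2\|\phi_2\|^2\geq n\big(1+(n-1)\theta_j\big)\mathcal M(\phi_1).
\]
On the other hand, $e$ is orthogonal to $U$ and to the functions of $W$. Thus
\[
\|\phi\|^2=\langle\G e,\phi\rangle=\sqrt n\,\langle e,\phi_1\rangle\leq\|e\|\sqrt{n\mathcal M(\phi_1)}.
\]
The two inequalities give the lemma.
\end{proof}

We can now prove the proposition. A centered linear combination of $\hX$ that is uncorrelated with $\hX_u$ has the form $\G q$, where $q$ is an affine function of a row and is uncorrelated with $U_u$. We apply Lemma \ref{lm_reduction} with $\psi_j=U_j-\E(U_j)$, and then Lemma \ref{lm_two} to each $e_j$. This gives
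\[
\|\E(\G q|\hX_u)\|^2\leq\sum_j\frac{\|d_j\|^2}{1+(n-1)\theta}\leq\frac{K\|q\|^2}{1+(n-1)\theta}.
\]
The second bound follows from Lemma \ref{lm_additive} and Proposition \ref{prop_shapley}.\qed

\subsection{Proof of Proposition \ref{prop_lower}}

Let $F,N_1,\ldots,N_p$ be i.i.d. with law $\gamma$. We code the binary variables by $\pm1$. For $j\geq2$, let $U_j$ be the sign of $F+N_j$. Let $U_1=1$ if and only if $|F+N_1|$ exceeds its median.

The correlation matrix of $(F+N_j)_j$ has eigenvalues $1/2$ and $(p+1)/2$. By Appendix \ref{app_latent}, Assumption \ref{ass_latent} holds with $Z=F$ and $K=p+1$. The value of $\theta$ is positive and does not depend on $p$. By symmetry, $U_1$ is uncorrelated with the other coordinates. So $\eta_1(X^*,\ell)=1$.

The function $v(F)=\V(U_2|F)$ is strictly decreasing in $|F|$, and $\E(U_1|F)$ is strictly increasing in $|F|$. Hence $\kappa:=-\cov(U_1,v(F))>0$.

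Let $V_j=\G U_j$, and let $u\subset[2:p]$ contain $k\geq1$ disjoint pairs $\{j,j'\}$. Define $\phi=\frac1{2k}\sum(V_j-V_{j'})^2$, where the sum is over these pairs. Given $\mathbf F$, the $k$ terms and $V_1$ are independent. We have
\[
\E(\phi|\mathbf F)=\frac1n\sum_lv(F^{(l)}),\qquad\E((V_j-V_{j'})^4|\mathbf F)\leq48 .
\]
It follows that $\cov(V_1,\phi)=-\kappa/\sqrt n$ and $\V(\phi)\leq1/n+12/k$. Therefore
\[
\V(\E(V_1|V_u))\geq\frac{\kappa^2k}{k+12n}.
\]
Taking $u=[2:p]$ gives the bound on $\delta(\hX)^2$. For the Shapley effects,
\[
1-\eta_1(\hX,\ell)=\sum_{u\not\ni1}w_u\V(\E(V_1|V_u))\geq\frac{\kappa^2}p\sum_{s=2}^{p-1}\frac{\lfloor s/2\rfloor}{\lfloor s/2\rfloor+12n},
\]
which is at least $C_{\inf}\min(1,p/n)$.\qed

\subsection{Proof of Proposition \ref{prop_models}}

Case (a) was proved in Appendix \ref{app_latent}.

(b) Adding a multiple of the identity to $J$ does not change the law, so we assume that $0\leq J\leq aI$. Let $Z=J^{1/2}U+N$, where $N\sim\mathcal N(0,I)$ is independent of $U$. The joint density is proportional to $\exp(h^Tx+z^TJ^{1/2}x-|z|^2/2)$. So the $U_j$ are independent given $Z$, and $\cov(U|Z)\leq I$.

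The Hessian of minus the log-density of $Z$ is $I-J^{1/2}\cov(U|Z)J^{1/2}\geq(1-a)I$. Moreover,
\[
|\nabla_z\E(g|Z=z)|^2=|J^{1/2}\cov(U,g|Z=z)|^2\leq a\V(g|Z=z).
\]
The Brascamp--Lieb inequality gives $\V(\E(g|Z))\leq\frac{a}{1-a}\E(\V(g|Z))$, which is the claim.

(c) Colour the graph properly with $d+1$ colours. Let $Z$ consist of a uniform random colour and of the values of $U$ at the vertices of the other colours. The $U_j$ are independent given $Z$.

Let $Q_j=\E(\cdot|U_{-j})$. These projections commute when the vertices are not adjacent. Their product over colour $k$ is the conditional expectation $Q_{(k)}$ given the other colours. For a centered $g$, let $g'=Q_{(1)}\cdots Q_{(d+1)}g$. The detectability lemma \cite{AAV16}, for projections that each commute with all but at most $d$ others, states that
\[
\sum_j\|g'-Q_jg'\|^2\leq d^2(\|g\|^2-\|g'\|^2).
\]
By assumption, the left-hand side is at least $\|g'\|^2/C$. Hence $\|g'\|\leq\varrho\|g\|$, with $\varrho^2=Cd^2/(1+Cd^2)$. Finally,
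\[
(1-\varrho)\|g\|\leq\|g-g'\|\leq\sum_k\|g-Q_{(k)}g\|\leq(d+1)\sqrt{\E(\V(g|Z))}.
\]
We can take $K=(d+1)^2/(1-\varrho)^2$.\qed

\end{document}
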